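\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage{tikz}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\Up}{\vartriangle}
\newcommand{\Down}{\triangledown}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\DM}{\mathrm{DM(RS)}}
\newcommand{\T}{\mathbf{T}}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{topsep=2pt, itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}

\title[Three forbidden sublattices and the completeness of rough sets]%
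{Three forbidden sublattices and the completeness of rough sets induced by reflexive relations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which properties of the lattice of upper approximations make the Dedekind--MacNeille completion DM(RS) of the ordered set RS of rough sets unnecessary. Consider the three lattices obtained from the eight-element Boolean lattice by deleting one, two or three coatoms. We prove that if none of them embeds in the lattice of upper approximations of a binary relation, then RS is a lattice. If in addition the relation is reflexive, then RS equals DM(RS), whatever the size of the universe. None of the three lattices can be left out, and neither symmetry nor transitivity can replace reflexivity. In particular, for a reflexive relation, a distributive or semidistributive DM(RS) consists of rough sets only. We also show that the rough sets of an arbitrary relation form a completely distributive lattice exactly when the relation is von Neumann regular.
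\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The algebraic study of rough sets treats a pair of approximations as a description of a vaguely known set. Lattice operations on such pairs keep this meaning only if their results are again approximations of actual sets. In this paper, we show that for reflexive relations every failure of this kind involves one of three small lattices.

Z.~Pawlak \cite{Pawl82} defined rough sets by means of an equivalence, but the definition makes sense for every binary relation $R$ on a set $U$. Write $R(x) := \{y \in U \mid (x,y) \in R\}$ for the \emph{neighbourhood} of $x$. A set $X \subseteq U$ has the \emph{lower} and \emph{upper approximations}
\[
X^\DOWN := \{x \in U \mid R(x) \subseteq X\}
\quad\text{and}\quad
X^\UP := \{x \in U \mid R(x) \cap X \neq \emptyset\}.
\]
The pairs $(X^\DOWN,X^\UP)$ are called \emph{rough sets}. Under coordinatewise inclusion they form an ordered set $\RS$. The upper approximations on their own always form a complete lattice $\wp(U)^\UP$.

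Whether $\RS$ is a lattice has been examined for one type of relation at a time. For equivalences, it is a complete lattice by the work of J.~Pomyka{\l}a and J.A.~Pomyka{\l}a \cite{PomPom88}. J.~J\"arvinen extended this to symmetric and transitive relations, and he found both tolerances and transitive relations for which $\RS$ is not a lattice \cite{Jarv01,Jarv04}. Completeness for quasiorders was established by J.~J\"arvinen, S.~Radeleczki and L.~Veres \cite{JRV09}, who used a theorem of A.H.~Stone \cite{Stone68} on cofinal subsets. In \cite{JarRad14}, J\"arvinen and Radeleczki proved completeness for tolerances induced by irredundant coverings. They also described the tolerances all of whose restrictions yield lattices.

D.~Umadevi \cite{Umadevi15} determined the Dedekind--MacNeille completion $\DM$ for every relation, and subsequent work on reflexive relations has been carried out in this larger structure. J\"arvinen and Radeleczki characterised when $\DM$ is spatial and completely distributive \cite{JarRad25}. Within that class, they recently determined when it is a regular pseudocomplemented Kleene algebra, a Stone algebra, or a regular double Stone algebra \cite{JarRad26}. The last case led them to a new class of relations, the clinker equivalences.

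Our starting point is a feature of the examples in \cite{JarRad26}. Each completion drawn there turns out to be $\RS$ itself, although the relations are neither quasiorders nor tolerances. We therefore ask: \emph{can a distributive $\DM$ contain anything other than rough sets, and, more generally, which lattice laws make the completion unnecessary?}

The answer is given by the \emph{truncated cubes} $\T_5$, $\T_6$ and $\T_7$ of Figure~\ref{fig:cubes}. Suppose that none of them is isomorphic to a sublattice of $\wp(U)^\UP$. We prove that $\RS$ is then a lattice, with no assumption on $R$ (Theorem~\ref{thm:lattice}). If $R$ is also reflexive, then $\RS = \DM$ (Theorem~\ref{thm:complete}). Among conditions on $\wp(U)^\UP$ that are inherited by sublattices, this is the weakest one giving either conclusion (Theorem~\ref{thm:classes}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85, v/.style={circle,draw,fill=white,inner sep=1.6pt}]
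\begin{scope}
\draw (0,0)--(-1,1)--(0,3)--(1,1)--(0,0)--(0,1)--(0,3);
\node[v] at (0,0) {}; \node[v] at (0,3) {};
\node[v,label=left:$a$] at (-1,1) {};
\node[v,label=left:$c$] at (0,1) {};
\node[v,label=right:$b$] at (1,1) {};
\node at (0,-0.6) {$\T_5$};
\end{scope}
\begin{scope}[xshift=4.5cm]
\draw (0,0)--(-1,1)--(0,3)--(1,2)--(1,1)--(0,0)--(0,1)--(1,2);
\node[v] at (0,0) {}; \node[v] at (0,3) {}; \node[v] at (1,2) {};
\node[v,label=left:$a$] at (-1,1) {};
\node[v,label=left:$c$] at (0,1) {};
\node[v,label=right:$b$] at (1,1) {};
\node at (0,-0.6) {$\T_6$};
\end{scope}
\begin{scope}[xshift=9cm]
\draw (0,0)--(-1,1)--(-1,2)--(0,3)--(1,2)--(1,1)--(0,0)--(0,1)--(1,2);
\draw (0,1)--(-1,2);
\node[v] at (0,0) {}; \node[v] at (0,3) {};
\node[v] at (1,2) {}; \node[v] at (-1,2) {};
\node[v,label=left:$a$] at (-1,1) {};
\node[v,label=left:$c$] at (0,1) {};
\node[v,label=right:$b$] at (1,1) {};
\node at (0,-0.6) {$\T_7$};
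\end{scope}
\end{tikzpicture}
\caption{The three truncated cubes.}
\label{fig:cubes}
\end{figure}

The condition holds in all meet-semidistributive lattices, so it involves neither spatiality nor any infinite distributive law. It follows that the algebras characterised in \cite{JarRad26} are always defined on $\RS$ itself. The completeness results for equivalences, symmetric and transitive relations, quasiorders, and irredundant coverings also become special cases of Theorem~\ref{thm:complete}.

The proof treats the search for a set with given approximations as a colouring problem. A transfinite reduction removes the points that cause no difficulty, and in the absence of truncated cubes the remaining points form a topological $T_1$-space. The problem is solvable exactly when this space is resolvable in the sense of E.~Hewitt \cite{Hewitt43}, and reflexivity guarantees resolvability. We use the Axiom of Choice throughout.

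\section{Rough approximations and admissible pairs} \label{sec:prelim}

We first collect the facts on approximations that we need; see \cite{Jarv07,JarRad25}. Unless stated otherwise, $R$ is an arbitrary binary relation on $U$.

The approximations determined by the inverse relation $\breve{R}$ are written $X^\Down$ and $X^\Up$, and $X^c$ stands for $U \setminus X$. We have $X^{\UP c} = X^{c\DOWN}$ and $X^{\Up c} = X^{c\Down}$. Both $({}^\UP,{}^\Down)$ and $({}^\Up,{}^\DOWN)$ are order-preserving Galois connections on $\wp(U)$. The ranges $\wp(U)^\DOWN$, $\wp(U)^\UP$, $\wp(U)^\Down$, $\wp(U)^\Up$ of the four operators are complete lattices under inclusion, and
\begin{equation} \label{eq:iso}
\wp(U)^\UP \cong \wp(U)^\Down \cong (\wp(U)^\Up)^{\mathrm{op}} \cong (\wp(U)^\DOWN)^{\mathrm{op}}.
\end{equation}

Let $\mathcal{S}$ be the set of all $x \in U$ with $|R(x)| = 1$. By Umadevi's theorem \cite{Umadevi15},
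\begin{equation} \label{eq:DM}
\DM = \{(A,B) \in \wp(U)^\DOWN \times \wp(U)^\UP \mid A^{\Up\UP} \subseteq B \text{ and } A \cap \mathcal{S} = B \cap \mathcal{S}\},
\end{equation}
and this is a complete sublattice of $\wp(U)^\DOWN \times \wp(U)^\UP$; see also \cite[Proposition~2.4]{JarRad25}. As for any ordered set, $\RS$ is a complete lattice if and only if $\RS = \DM$.

It will be convenient to put \eqref{eq:DM} in a symmetric form. Since $X^\Up = \bigcup\{R(x) \mid x \in X\}$, the members of $\wp(U)^\Up$ are the unions of neighbourhoods. We call them \emph{open}. Any union of open sets is open, but the intersection of two open sets need not be. The greatest open subset of $X$ is
\[ \Int X := X^{\DOWN\Up}. \]
In the lattice $\wp(U)^\Up$, joins are unions and meets are interiors of intersections. We put
\[ Z := \{z \in U \mid \{z\} \text{ is open}\} = \bigcup\{R(x) \mid x \in \mathcal{S}\}. \]

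\begin{definition}
A pair $(P,Q)$ of open sets is \emph{admissible} if $P \cap Q = \emptyset$ and $Z \subseteq P \cup Q$. A set $X \subseteq U$ \emph{realises} $(P,Q)$ if $\Int X = P$ and $\Int(X^c) = Q$.
\end{definition}

\begin{lemma} \label{lem:admissible}
The map $(A,B) \mapsto (A^\Up,B^{c\Up})$ is a bijection from $\DM$ onto the set of admissible pairs. It sends the rough set of $X$ to the pair realised by $X$, and it transforms the lattice operations into
\begin{align*}
(P,Q) \vee (P',Q') &= (P \cup P',\ \Int(Q \cap Q')), \\
(P,Q) \wedge (P',Q') &= (\Int(P \cap P'),\ Q \cup Q').
\end{align*}
\end{lemma}

\begin{proof}
The map $A \mapsto A^\Up$ is an isomorphism from $\wp(U)^\DOWN$ onto $\wp(U)^\Up$, with inverse $P \mapsto P^\DOWN$. Hence $B \mapsto B^{c\Up}$ is a dual isomorphism from $\wp(U)^\UP$ onto $\wp(U)^\Up$, with inverse $Q \mapsto Q^{\DOWN c}$.

Let $P$ and $Q$ be open, $A = P^\DOWN$ and $B = Q^{\DOWN c}$. Then $A^{\Up\UP} = P^\UP$. The inclusion $P^\UP \subseteq B$ says that no neighbourhood included in $Q$ meets $P$, that is, $P \cap Q = \emptyset$. If $R(x) = \{z\}$, then $x \in A$ means $z \in P$, and $x \in B$ means $z \notin Q$. For disjoint $P$ and $Q$, the equality $A \cap \mathcal{S} = B \cap \mathcal{S}$ therefore amounts to $Z \subseteq P \cup Q$. This gives the bijection. The formulas hold because the operations of $\DM$ are computed coordinatewise. Finally, $X^{\DOWN\Up} = \Int X$ and $X^{\UP c\Up} = X^{c\DOWN\Up} = \Int(X^c)$.
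\end{proof}

Thus $\RS = \DM$ if and only if every admissible pair is realised. Note that $(P,Q) \mapsto (Q,P)$ interchanges joins and meets, and that $X^c$ realises $(Q,P)$ whenever $X$ realises $(P,Q)$.

\begin{lemma} \label{lem:embed}
\begin{enumerate}[label={\rm (\roman*)}]
\item The lattice $\wp(U)^\UP$ and its dual both embed in $\DM$, and $\DM$ embeds in their direct product.
\item If $\RS$ is a lattice, then $\wp(U)^\UP$ and its dual are homomorphic images of $\RS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every subset of $Z$ is open, and $Z \cap \Int X = Z \cap X$ for all $X$. By Lemma~\ref{lem:admissible}, the map $P \mapsto (P, Z \setminus P)$ is therefore a lattice embedding of $\wp(U)^\Up$ into the lattice of admissible pairs. Interchanging the coordinates embeds the dual of $\wp(U)^\Up$. The claims now follow from \eqref{eq:iso} and \eqref{eq:DM}.

(ii) The Dedekind--MacNeille completion preserves existing joins and meets \cite{Davey02}, so $\RS$ is a sublattice of $\DM$. The two projections map it onto $\wp(U)^\DOWN$ and $\wp(U)^\UP$.
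\end{proof}

\section{Truncated cubes} \label{sec:cubes}

We write small sets as strings, so that $ac$ means $\{a,c\}$. The \emph{truncated cubes} are the following families, ordered by inclusion:
\[
\T_5 := \{\emptyset, a, b, c, abc\}, \qquad
\T_6 := \T_5 \cup \{bc\}, \qquad
\T_7 := \T_5 \cup \{ac, bc\}.
\]
In particular, $\T_5$ is the diamond $\mathbf{M}_3$. Each truncated cube has exactly one three-element antichain and is generated by it, so none of them embeds in another. We say that a lattice is \emph{$\T$-free} if it has no sublattice isomorphic to a truncated cube.

A lattice is \emph{meet-semidistributive} if $x \wedge y = x \wedge z$ implies $x \wedge y = x \wedge (y \vee z)$. \emph{Join-semidistributivity} is the dual property, and a lattice having both properties is \emph{semidistributive}. In every truncated cube, $c \wedge a = c \wedge b = \emptyset$ and $c \leq a \vee b$. Hence all meet-semidistributive lattices, and in particular all distributive lattices, are $\T$-free. The dual of $\T_6$ is $\T$-free without being meet-semidistributive.

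\begin{remark}
The truncated cubes are well known in lattice theory. They are three of the six lattices that occur in the descriptions of semidistributivity by B.A.~Davey, W.~Poguntke and I.~Rival \cite{DPR75} and by B.~J\'onsson and I.~Rival \cite{JonRiv79}. We do not need those results, as the following lemma is enough for our purposes.
\end{remark}

\begin{lemma} \label{lem:triple}
Let $o,x,y,z$ be elements of a lattice $L$ such that $o < x,y,z$ and
\begin{enumerate}[label={\rm (\roman*)}]
\item $x \wedge y = x \wedge z = y \wedge z = o$ and $z \leq x \vee y$;
\item $x \wedge (y \vee z) \in \{o,x\}$ and $y \wedge (x \vee z) \in \{o,y\}$.
\end{enumerate}
Then $L$ is not $\T$-free.
\end{lemma}

\begin{proof}
Put $t := x \vee y$. If $x \leq y \vee z$ and $y \leq x \vee z$, then any two of $x,y,z$ have the join $t$, and $\{o,x,y,z,t\}$ is a sublattice isomorphic to $\T_5$.

Suppose that exactly one of these two inequalities holds. By symmetry, we may assume that $y \leq x \vee z$ and $x \wedge (y \vee z) = o$. Then $x \vee z = t$, and $\{o,x,y,z,y \vee z,t\}$ is a sublattice isomorphic to $\T_6$.

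In the remaining case, $x \wedge (y \vee z) = y \wedge (x \vee z) = o$. Let $w := (x \vee z) \wedge (y \vee z)$. Then $w \geq z > o$ and $x \wedge w = y \wedge w = o$. Moreover, $x \vee w = x \vee z$ and $y \vee w = y \vee z$. Hence $\{o,x,y,w,x \vee z,y \vee z,t\}$ is a sublattice. Its seven listed elements lie above different subsets of $\{x,y,w\}$, and it is isomorphic to $\T_7$.
\end{proof}

A \emph{closure system} on a set $V$ is a family of subsets that contains $V$ and is closed under arbitrary intersections. It is a complete lattice in which meets are intersections. Our next lemma shows that in a $\T$-free closure system certain joins have to be unions.

\begin{lemma} \label{lem:union}
Let $\mathcal{K}$ be a $\T$-free closure system with $\emptyset \in \mathcal{K}$. Let $G \in \mathcal{K}$ be such that $\{p\} \in \mathcal{K}$ for all $p \in G$. If the sets $C$, $D$, $C \cup G$, $D \cup G$ and $C \cup D \cup G$ belong to $\mathcal{K}$, then so does $C \cup D$.
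\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:triple} three times.

\smallskip\noindent
\emph{Step 1: $\{p,q\} \in \mathcal{K}$ for all $p,q \in G$.}
Otherwise $p \neq q$, and the join $\{p\} \vee \{q\}$ contains a third point $r$. Since $G \in \mathcal{K}$, we have $r \in G$. The elements $o = \emptyset$, $x = \{p\}$, $y = \{q\}$, $z = \{r\}$ satisfy condition (i) of Lemma~\ref{lem:triple}. They satisfy (ii) because $x$ and $y$ are atoms. This contradicts $\T$-freeness.

\smallskip\noindent
\emph{Step 2: if $E \in \mathcal{K}$, $E \cup G \in \mathcal{K}$ and $p \in G$, then $E \cup \{p\} \in \mathcal{K}$.}
Otherwise $E \neq \emptyset$, $p \notin E$, and $E \vee \{p\}$ contains a point $r \notin E \cup \{p\}$. As $E \vee \{p\} \subseteq E \cup G$, we have $r \in G$. Take $o = \emptyset$, $x = E$, $y = \{p\}$, $z = \{r\}$. Condition (i) is clear. By Step~1, $x \wedge (y \vee z) = E \cap \{p,r\} = \emptyset$. Since $y$ is an atom, (ii) holds, and we again have a contradiction.

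\smallskip\noindent
\emph{Step 3: $C \cup D \in \mathcal{K}$.}
Otherwise $C$ and $D$ are incomparable, and $C \vee D$ contains a point $r \notin C \cup D$. As $C \vee D \subseteq C \cup D \cup G$, we have $r \in G$. The set $(C \cap D) \cup G = (C \cup G) \cap (D \cup G)$ belongs to $\mathcal{K}$. By Step~2, so do $C \cup \{r\}$, $D \cup \{r\}$ and $(C \cap D) \cup \{r\}$. Take
\[ o = C \cap D, \qquad x = C, \qquad y = D, \qquad z = (C \cap D) \cup \{r\}. \]
Then $o < x,y,z$ and (i) holds. Since $x \vee z = C \cup \{r\}$ and $y \vee z = D \cup \{r\}$, both meets in (ii) equal $o$. This contradiction finishes the proof.
\end{proof}

\section{Reduction to a topological space} \label{sec:reduction}

A set realising $(P,Q)$ must include $P$ and avoid $Q$, so only the points outside $P \cup Q$ have to be decided. We first study this decision problem in an abstract form.

Let $\mathcal{P}$ and $\mathcal{Q}$ be families of subsets of a set $F$. By a \emph{colouring} of a set $G \subseteq F$ we mean a map from $G$ to $\{\text{red},\text{blue}\}$. It is \emph{good} if every nonempty member of $\mathcal{P}$ included in $G$ has a blue point, and every nonempty member of $\mathcal{Q}$ included in $G$ has a red point. Rules (R1) and (R2) in the next proof are the pure literal rule of M.~Davis and H.~Putnam \cite{DavPut60}. Rule (R3) postpones the colour of a point until that of another point is known.

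\begin{lemma} \label{lem:reduction}
Suppose that each of $\mathcal{P}$ and $\mathcal{Q}$ contains $\emptyset$ and is closed under arbitrary unions. Then there is a set $G \in \mathcal{P} \cap \mathcal{Q}$ such that:
\begin{enumerate}[label={\rm (\roman*)}]
\item for any distinct $p,q \in G$, there is $C \in \mathcal{P} \cup \mathcal{Q}$ with $q \in C \subseteq G \setminus \{p\}$;
\item every good colouring of $G$ extends to a good colouring of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a point $q$ of a set $H \subseteq F$ \emph{removable from $H$} if at least one of the following holds:
\begin{enumerate}[label={\rm (R\arabic*)}]
\item there is no $C \in \mathcal{P}$ with $q \in C \subseteq H$;
\item there is no $C \in \mathcal{Q}$ with $q \in C \subseteq H$;
\item some point $p \in H \setminus \{q\}$ belongs to every $C \in \mathcal{P} \cup \mathcal{Q}$ with $q \in C \subseteq H$.
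\end{enumerate}
By transfinite recursion, put $F_\alpha := F \setminus \{q_\beta \mid \beta < \alpha\}$, and choose a point $q_\alpha$ removable from $F_\alpha$ as long as there is one. The recursion stops at some ordinal $\lambda$. Let $G := F_\lambda$. Because (R1) and (R2) fail at every point of $G$, this set is a union of members of $\mathcal{P}$ and also a union of members of $\mathcal{Q}$. Thus $G \in \mathcal{P} \cap \mathcal{Q}$. The failure of (R3) is statement (i).

To prove (ii), fix for each $\alpha < \lambda$ one rule by which $q_\alpha$ is removable from $F_\alpha$. Let $N$ be the set of points for which this rule is (R3). For $q \in N$, let $f(q)$ be a point $p$ provided by that rule. Give $q_\alpha$ the \emph{rank} $\alpha$, and give the points of $G$ the rank $\lambda$. Then $f(q)$ has greater rank than $q$.

Consider the graph on $F$ with the edges $\{q,f(q)\}$, where $q \in N$. Adjacent vertices have different ranks. A vertex in $N$ has exactly one neighbour of greater rank, and a vertex outside $N$ has none. A vertex of least rank on a cycle would have two neighbours of greater rank, so the graph is a forest. Similarly, no path joins two distinct vertices outside $N$: a vertex of least rank on such a path could be neither an end nor an inner vertex. Hence every component is a tree with at most one vertex outside $N$. It follows that any colouring of $F \setminus N$ extends to $F$ in such a way that $q$ and $f(q)$ have different colours for all $q \in N$.

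Now take a good colouring of $G$. Colour the points removed by (R1) red and those removed by (R2) blue, and extend the colouring to $N$ as above. Let $C \in \mathcal{P}$ be nonempty. If $C \subseteq G$, then $C$ has a blue point by assumption. Otherwise, let $q_\alpha$ be the point of least rank in $C$. Then $q_\alpha \in C \subseteq F_\alpha$, so $q_\alpha$ was not removed by (R1). If it was removed by (R2), it is blue. If it was removed by (R3), then $C$ contains both $q_\alpha$ and $f(q_\alpha)$, and one of them is blue. Symmetrically, every nonempty member of $\mathcal{Q}$ has a red point.
\end{proof}

We return to the relation $R$ and its open sets.

\begin{definition}
An open set $G$ is a \emph{crowded part} of $U$ if the open sets included in $G$ form a $T_1$-topology on $G$ without isolated points. It is \emph{resolvable} if it has a colouring in which every nonempty open subset of $G$ receives both colours.
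\end{definition}

The empty set counts as a resolvable crowded part. In a $T_1$-space without isolated points, all nonempty open sets are infinite. Resolvability says that $G$ splits into two dense subsets, which is the notion introduced in \cite{Hewitt43}. It takes the place of the partition into two cofinal subsets used for quasiorders in \cite{JRV09}.

\begin{proposition} \label{prop:key}
Let $\wp(U)^\UP$ be $\T$-free and let $(P,Q)$ be an admissible pair. There is a crowded part $G$, disjoint from $P \cup Q$, such that $(P,Q)$ is realised if and only if $G$ is resolvable.
\end{proposition}

\begin{proof}
Put $F := (P \cup Q)^c$ and
\[
\mathcal{P} := \{C \subseteq F \mid P \cup C \text{ is open}\}, \qquad
\mathcal{Q} := \{C \subseteq F \mid Q \cup C \text{ is open}\}.
\]
These families contain $\emptyset$ and are closed under unions. Let $G$ be the set given by Lemma~\ref{lem:reduction}. Then $P \cup G$, $Q \cup G$ and $V := P \cup Q \cup G$ are open. The family
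\[ \mathcal{K} := \{V \setminus W \mid W \text{ is open and } W \subseteq V\} \]
is a closure system on $V$. It is dually isomorphic to a principal ideal of $\wp(U)^\Up$. By \eqref{eq:iso}, it is isomorphic to a principal filter of $\wp(U)^\UP$, and so it is $\T$-free.

Taking the complements in $V$ of the open sets $V$, $Q \cup G$, $P \cup G$, $P \cup Q$, $Q$ and $P$, we obtain
\[ \emptyset,\ P,\ Q,\ G,\ P \cup G,\ Q \cup G \in \mathcal{K}. \]
Let $p \in G$. By Lemma~\ref{lem:reduction}(i), each point of $G \setminus \{p\}$ lies in an open set of the form $P \cup C$ or $Q \cup C$ with $C \subseteq G \setminus \{p\}$. Hence $V \setminus \{p\}$ is open, and $\{p\} \in \mathcal{K}$.

The four sets $G$, $P \cup G$, $Q \cup G$ and $V$ belong to $\mathcal{K}$, and the union of any two of them is again one of them. By Lemma~\ref{lem:union}, the family
\[ \mathcal{F} := \big\{ C \in \mathcal{K} \mid C \cup G \in \{G,\, P \cup G,\, Q \cup G,\, V\} \big\} \]
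is therefore closed under finite unions. It contains $P$, $Q$, and all members of $\mathcal{K}$ included in $G$. We claim that for every $C \subseteq G$,
\begin{equation} \label{eq:open}
C \text{ is open} \iff P \cup Q \cup C \text{ is open} \iff G \setminus C \in \mathcal{F}.
\end{equation}
The implications from left to right are immediate. If $G \setminus C \in \mathcal{F}$, then $V \setminus C = P \cup Q \cup (G \setminus C)$ belongs to $\mathcal{F}$, and so $C$ is open. This proves the claim.

By \eqref{eq:open}, the set $G$ and the sets $G \setminus \{p\}$ are open, and the open subsets of $G$ are closed under finite intersections. None of them has exactly one element, because $Z \subseteq P \cup Q$. Thus $G$ is a crowded part. It also follows from \eqref{eq:open} that every member of $\mathcal{P} \cup \mathcal{Q}$ included in $G$ is open.

Suppose that $X$ realises $(P,Q)$. A nonempty open subset of $G$ is disjoint from $\Int X$ and from $\Int(X^c)$, so it meets both $X^c$ and $X$. Hence $G$ is resolvable.

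Conversely, suppose that $G$ is resolvable. A colouring witnessing this is good, since the members of $\mathcal{P} \cup \mathcal{Q}$ included in $G$ are open. Extend it to a good colouring of $F$, and let $X$ consist of $P$ and the red points of $F$. As $P \subseteq \Int X \subseteq X$, we have $\Int X = P \cup C$ for a set $C \subseteq F$ of red points. Then $C \in \mathcal{P}$, and goodness forces $C = \emptyset$. Thus $\Int X = P$. The set $X^c$ consists of $Q$ and the blue points of $F$, and the same argument gives $\Int(X^c) = Q$.
\end{proof}

\begin{remark}
If $U$ is finite and $\wp(U)^\UP$ is $\T$-free, then $G = \emptyset$, so the three rules alone produce a set with the prescribed approximations. This takes time polynomial in $|U|$. Indeed, the greatest member of $\mathcal{P}$ included in $H$ is $\Int(P \cup H) \setminus P$, and similarly for $\mathcal{Q}$. The rules can be tested by computing these sets for $H$ and for each $H \setminus \{p\}$.
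\end{remark}

\section{The lattice property} \label{sec:lattice}

In this section, we prove that $\T$-freeness makes $\RS$ a lattice, and we show that each truncated cube can destroy this property.

\begin{theorem} \label{thm:lattice}
Let $R$ be a binary relation on $U$ such that $\wp(U)^\UP$ is $\T$-free. Then $\RS$ is a sublattice of $\DM$.
\end{theorem}

\begin{proof}
Let $X$ realise $(P,Q)$ and let $X'$ realise $(P',Q')$. By the symmetry noted after Lemma~\ref{lem:admissible}, it is enough to realise the join $(P \cup P', \Int(Q \cap Q'))$. Let $G$ be the crowded part that Proposition~\ref{prop:key} assigns to this pair. We show that $G$ is resolvable.

Every nonempty open set $W \subseteq G$ satisfies
\begin{equation} \label{eq:three}
W \nsubseteq X, \qquad W \nsubseteq X', \qquad W \cap (X \cup X') \neq \emptyset.
\end{equation}
Otherwise $W$ would be included in $P$, in $P'$, or in $\Int(Q \cap Q')$, and these sets are disjoint from $G$. Put $H := \Int(G \setminus X)$. Colour the points of $(G \cap X) \cup (H \cap X')$ red and the other points of $G$ blue.

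Let $W \subseteq G$ be nonempty and open. Suppose first that $W \cap H \neq \emptyset$. The set $W \cap H$ is open, because $G$ is a crowded part, and it is disjoint from $X$. By \eqref{eq:three}, it has a point in $X'$ and a point outside $X'$. The former is red and the latter is blue.

Suppose next that $W \cap H = \emptyset$. Then the red points of $W$ are exactly those in $X$. There is such a point, since otherwise $W \subseteq H$. There is also a blue point, since $W \nsubseteq X$. Thus $G$ is resolvable.
\end{proof}

\begin{example} \label{ex:three}
For each truncated cube, we give a reflexive relation such that $\wp(U)^\UP$ is isomorphic to that cube and $\RS \neq \DM$. A finite lattice is its own completion, so in these cases $\RS$ is not a lattice. To identify $\wp(U)^\UP$, we list the isomorphic lattice $\wp(U)^\Down$ of complements of open sets.

\smallskip
(a) Let $U = 123$ and $R(1) = 12$, $R(2) = 23$, $R(3) = 13$. Then
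\[ \wp(U)^\Down = \{\emptyset, 1, 2, 3, U\} \cong \T_5. \]
For every $X \subseteq U$, either $X$ or $X^c$ has at least two elements and is therefore open. Hence the admissible pair $(\emptyset,\emptyset)$ is not realised.

\smallskip
(b) Let $U = 1234$ and $R(1) = 12$, $R(2) = 123$, $R(3) = 34$, $R(4) = 124$. Then
\[ \wp(U)^\Down = \{\emptyset, 12, 3, 4, 34, U\} \cong \T_6. \]
All supersets of $12$ are open, so $\Int X = 12$ forces $X = 12$. But then $X^c = 34$ is open. Hence the admissible pair $(12,\emptyset)$ is not realised.

\smallskip
(c) Let $U = 1234$ and $R(1) = 1$, $R(2) = 12$, $R(3) = 234$, $R(4) = 34$. Then
\[ \wp(U)^\Down = \{\emptyset, 1, 2, 34, 12, 234, U\} \cong \T_7. \]
A set realising the admissible pair $(1,34)$ would have to be $1$ or $12$. The first has the open complement $234$, and the second is itself open. Hence this pair is not realised.
\end{example}

The next example shows that the converse of Theorem~\ref{thm:lattice} fails for individual relations. In fact, the isomorphism type of $\wp(U)^\UP$ does not always determine whether $\RS$ is a lattice.

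\begin{example} \label{ex:converse}
Let $U = 1234$ and $R(1) = 124$, $R(2) = 234$, $R(3) = 134$, $R(4) = U$. As in Example~\ref{ex:three}(a), $\wp(U)^\UP \cong \T_5$. Every nonempty open set contains $4$, so one coordinate of each admissible pair is empty. If $P \neq \emptyset$ is open, then $P$ realises $(P,\emptyset)$ and $P^c$ realises $(\emptyset,P)$. The set $12$ realises $(\emptyset,\emptyset)$. Thus $\RS = \DM$.
\end{example}

\section{Completeness} \label{sec:complete}

Once the truncated cubes are excluded, the only obstacle to completeness is topological.

\begin{proposition} \label{prop:resolvable}
Let $R$ be a binary relation on $U$ such that $\wp(U)^\UP$ is $\T$-free. Then $\RS = \DM$ if and only if every crowded part of $U$ is resolvable.
\end{proposition}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:key}. Conversely, let $\RS = \DM$ and let $G$ be a crowded part. Some set $X$ realises the admissible pair $(Z,\emptyset)$. Since $G$ has no isolated points, $G \cap Z = \emptyset$. Therefore every nonempty open subset of $G$ meets both $X$ and $X^c$.
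\end{proof}

We can now prove our main result.

\begin{theorem} \label{thm:complete}
Let $R$ be a binary relation on $U$ such that $\wp(U)^\UP$ is $\T$-free. Then $\RS = \DM$ in each of the following cases:
\begin{enumerate}[label={\rm (\roman*)}]
\item $R$ is reflexive;
\item $U$ is countable;
\item $\wp(U)^\UP$ is meet-continuous, that is, binary meets distribute over directed joins.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be a nonempty crowded part. By Proposition~\ref{prop:resolvable}, it suffices to show that $G$ is resolvable.

\smallskip\noindent
(i) Call a colouring of a set $D \subseteq G$ \emph{balanced} if for every $x \in D$ with $R(x) \subseteq G$, the set $R(x) \cap D$ has a point whose colour differs from that of $x$. The empty colouring is balanced, and so is the union of a chain of balanced colourings. By Zorn's Lemma, there is a maximal balanced colouring. Let $D$ be its domain.

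Let $x \in G \setminus D$. If $R(x) \nsubseteq G$, we could add $x$ to $D$ with either colour. If $R(x)$ contained a point $y \in D$, we could add $x$ with the colour opposite to that of $y$. By maximality,
\[ R(x) \subseteq G \setminus D \quad \text{for all } x \in G \setminus D. \]
These neighbourhoods are nonempty open subsets of $G$, so they are infinite. If $D \neq G$, we can therefore choose distinct points $x_0,x_1,x_2,\ldots$ of $G \setminus D$ with $x_{n+1} \in R(x_n)$ for all $n$. Colouring them alternately red and blue gives a larger balanced colouring, which is impossible. Hence $D = G$.

Every nonempty open set $W \subseteq G$ includes some neighbourhood $R(x)$. By reflexivity, $x \in R(x) \subseteq G$. Thus $W$ contains $x$ and a point of the other colour.

\smallskip\noindent
(ii) List the nonempty neighbourhoods included in $G$ as $W_0,W_1,\ldots$. They are infinite, so we can successively choose $r_n,b_n \in W_n$ with all chosen points distinct. Colour the points $r_n$ red and the rest of $G$ blue. Then each $W_n$, and hence each nonempty open subset of $G$, receives both colours.

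\smallskip\noindent
(iii) In this case no nonempty crowded part exists. Indeed, let $p \in G$. The open sets $G \setminus E$, where $E$ is a finite subset of $G \setminus \{p\}$, form a downward directed family. Its meet in $\wp(U)^\Up$ is $\Int\{p\} = \emptyset$. By \eqref{eq:iso}, the dual of $\wp(U)^\Up$ is meet-continuous, whence
\[
G \setminus \{p\} = (G \setminus \{p\}) \vee \bigwedge_E (G \setminus E)
= \bigwedge_E \big( (G \setminus \{p\}) \cup (G \setminus E) \big) = G.
\]
This is a contradiction.
\end{proof}

\begin{example}
Reflexive relations can have nonempty crowded parts. Let $U = \mathbb{Q}$, and list the nonempty open intervals with rational endpoints as $I_0,I_1,\ldots$. Choose distinct points $x_n \in I_n$. Put $R(x_n) := I_n$, and $R(x) := U$ for all other $x$. The open sets are those of the usual topology, so $U$ is a crowded part. The lattice $\wp(U)^\UP$ is distributive, but the proof of (iii) shows that it is not meet-continuous. Hence $\RS = \DM$ is a complete distributive lattice that is not completely distributive.
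\end{example}

\begin{example} \label{ex:ultrafilter}
In Theorem~\ref{thm:complete}(i), reflexivity cannot be replaced by transitivity or by symmetry. Let $\mathcal{U}$ be a nonprincipal ultrafilter on $\mathbb{N}$, and let $U$ be the disjoint union of $\mathbb{N}$ and $\mathcal{U}$. Put $R(W) := W \subseteq \mathbb{N}$ for $W \in \mathcal{U}$, and $R(n) := \emptyset$ for $n \in \mathbb{N}$. This relation is transitive, and its open sets form the distributive lattice $\mathcal{U} \cup \{\emptyset\}$. The set $\mathbb{N}$ is a crowded part. It is not resolvable, because one of the two colour classes always belongs to $\mathcal{U}$. By Lemma~\ref{lem:embed}, Theorem~\ref{thm:lattice} and Proposition~\ref{prop:resolvable}, $\RS$ is a distributive lattice that is not complete.

An open set of the symmetric relation $R \cup \breve{R}$ is the union of an $R$-open subset of $\mathbb{N}$ and an $\breve{R}$-open subset of $\mathcal{U}$. These unions form a lattice isomorphic to the product of $\mathcal{U} \cup \{\emptyset\}$ and its dual. Since $\mathbb{N}$ is still a crowded part that is not resolvable, the same conclusion holds for $R \cup \breve{R}$.
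\end{example}

Together with Example~\ref{ex:three}, our two theorems answer the question of Section~\ref{sec:intro} for every property of $\wp(U)^\UP$ that passes to sublattices.

\begin{theorem} \label{thm:classes}
Let $\mathcal{V}$ be a class of lattices closed under sublattices and isomorphic copies. The following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\mathcal{V}$ contains none of $\T_5$, $\T_6$, $\T_7$.
\item $\RS$ is a lattice for every binary relation with $\wp(U)^\UP \in \mathcal{V}$.
\item $\RS = \DM$ for every reflexive relation with $\wp(U)^\UP \in \mathcal{V}$.
\item $\RS$ is a lattice for every reflexive relation with $|U| \leq 4$ and $\wp(U)^\UP \in \mathcal{V}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then all members of $\mathcal{V}$ are $\T$-free. Hence (ii) and (iii) follow from Theorems~\ref{thm:lattice} and~\ref{thm:complete}. Each of (ii) and (iii) implies (iv), and (iv) implies (i) by Example~\ref{ex:three}.
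\end{proof}

For instance, meet-semidistributivity of $\wp(U)^\UP$ guarantees that $\RS$ is a lattice. Modularity and join-semidistributivity do not, because $\T_5$ is modular and $\T_7$ is join-semidistributive. For identities imposed on the completion itself, the answer reads as follows.

\begin{corollary}
Let $\mathcal{V}$ be a variety of lattices. There is a reflexive relation with $\DM \in \mathcal{V}$ and $\RS \neq \DM$ if and only if $\mathcal{V}$ contains some truncated cube together with its dual.
\end{corollary}

\begin{proof}
For such a relation, a truncated cube embeds in $\wp(U)^\UP$ by Theorem~\ref{thm:complete}. By Lemma~\ref{lem:embed}(i), this cube and its dual embed in $\DM$. Conversely, if $\mathcal{V}$ contains a truncated cube and its dual, then the same lemma gives $\DM \in \mathcal{V}$ for the corresponding relation of Example~\ref{ex:three}.
\end{proof}

\section{Distributivity and semidistributivity} \label{sec:distributive}

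We now characterise several properties of $\RS$ itself, without assuming in advance that it is a lattice.

\begin{proposition} \label{prop:distributive}
Let $R$ be a binary relation on $U$. The following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\RS$ is a distributive lattice.
\item $\wp(U)^\UP$ is distributive.
\item $\DM$ is distributive.
\end{enumerate}
If these conditions hold and $R$ is reflexive, then $\RS = \DM$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:embed}, (i) implies (ii), and (ii) is equivalent to (iii). If (ii) and (iii) hold, then $\RS$ is a sublattice of $\DM$ by Theorem~\ref{thm:lattice}, which gives (i). The last claim follows from Theorem~\ref{thm:complete}(i).
\end{proof}

\begin{remark}
Kleene, Nelson and Stone algebras are distributive. Hence, whenever $R$ is reflexive and $\DM$ carries one of these structures, all its elements are rough sets. In particular, Theorems~4.3, 5.5 and~6.3 of \cite{JarRad26} remain true with $\RS$ in place of $\DM$, and every clinker equivalence satisfies $\RS = \DM$.
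\end{remark}

Semidistributivity is not preserved by homomorphic images in general, so Lemma~\ref{lem:embed}(ii) is not sufficient for the next result.

\begin{proposition} \label{prop:semidistributive}
Let $R$ be a reflexive relation on $U$. The following are equivalent, and they imply $\RS = \DM$:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\RS$ is a semidistributive lattice.
\item $\wp(U)^\UP$ is semidistributive.
\item $\DM$ is semidistributive.
\end{enumerate}
\end{proposition}

\begin{proof}
Semidistributivity passes to duals, products and sublattices, so (ii) and (iii) are equivalent by Lemma~\ref{lem:embed}(i). By Theorem~\ref{thm:complete}(i), they imply $\RS = \DM$, and hence (i).

Assume (i). Then $\RS$ is a sublattice of $\DM$. For an open set $P$, let $\widehat{P} := (P,\Int(P^c))$ be the pair realised by $P$. Lemma~\ref{lem:admissible} gives $\widehat{P} \vee \widehat{P'} = \widehat{P \cup P'}$. Let $P,P_1,P_2$ be open sets with $P \cup P_1 = P \cup P_2$. Then $\widehat{P} \vee \widehat{P_1} = \widehat{P} \vee \widehat{P_2}$, and by (i) this element equals $\widehat{P} \vee (\widehat{P_1} \wedge \widehat{P_2})$. Comparing the first coordinates, we get
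\[ P \cup P_1 = P \cup \Int(P_1 \cap P_2). \]
Thus $\wp(U)^\Up$ is join-semidistributive, and $\wp(U)^\UP$ is meet-semidistributive by \eqref{eq:iso}. Theorem~\ref{thm:complete}(i) yields $\RS = \DM$, and (iii) follows.
\end{proof}

\begin{remark}
N.~Reading, D.E.~Speyer and H.~Thomas \cite{RST21} represented every finite semidistributive lattice by the maximal orthogonal pairs of a reflexive relation. In our notation these are the pairs $(P^\DOWN,P^c)$ with $P$ open, and they form a lattice isomorphic to $\wp(U)^\Up$. By duality, every finite semidistributive lattice therefore occurs as $\wp(U)^\UP$ in Proposition~\ref{prop:semidistributive}.
\end{remark}

A relation $R$ is \emph{von Neumann regular} if $R \circ R' \circ R = R$ for some relation $R'$ on $U$. K.A.~Zaretskii \cite{Zaretskii63} proved that this holds if and only if the complete lattice $\wp(U)^\Up$ is completely distributive. We finish by transferring his theorem to rough sets.

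\begin{proposition} \label{prop:regular}
Let $R$ be a binary relation on $U$. Then $\RS$ is a complete and completely distributive lattice if and only if $R$ is von Neumann regular.
\end{proposition}

\begin{proof}
Complete distributivity is self-dual \cite{Raney52}. It is preserved by products, complete sublattices, and images under complete homomorphisms.

If $R$ is von Neumann regular, then all the lattices in \eqref{eq:iso} are completely distributive. In particular, $\wp(U)^\UP$ is $\T$-free and meet-continuous. By Theorem~\ref{thm:complete}(iii), $\RS$ equals $\DM$, which is a complete sublattice of $\wp(U)^\DOWN \times \wp(U)^\UP$.

Conversely, let $\RS$ be complete and completely distributive. Then $\RS = \DM$, and the first projection is a complete homomorphism onto $\wp(U)^\DOWN \cong \wp(U)^\Up$. Hence $R$ is von Neumann regular by Zaretskii's theorem.
\end{proof}

\section*{Concluding remarks and future work}

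We have shown that the completion can add a new element to $\RS$ only if $\wp(U)^\UP$ contains a truncated cube or $U$ has a crowded part that is not resolvable. The second possibility affects only infinite joins and meets, and it never arises for reflexive relations. Every family of sets closed under arbitrary unions is the family of open sets of some relation, by the construction in Example~\ref{ex:ultrafilter}. Theorem~\ref{thm:lattice} and Proposition~\ref{prop:resolvable} therefore apply also to the interior and closure operators of an arbitrary covering.

Our characterisation concerns classes of lattices closed under sublattices. When $\wp(U)^\UP$ does contain a truncated cube, Examples~\ref{ex:three} and~\ref{ex:converse} show that both outcomes are possible. It remains open to describe the individual complete lattices $L$ such that $\RS = \DM$ for every reflexive relation with $\wp(U)^\UP \cong L$.

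\end{document}
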